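# Beyond the classical Łojasiewicz rate with a linesearch that memorizes rejected steplengths

Claude

*Autonomous unpublished manuscript*

**Abstract** We study steepest descent with a backtracking linesearch which memorizes rejected steplengths and returns to them after a series of shorter steps. Every step satisfies the Armijo condition, and the iterates converge for $C^1$ Kurdyka-Łojasiewicz objectives with a bounded level set. Let $\theta$ be a Łojasiewicz exponent at the limit. If the Hessian is Lipschitz near the limit, the classical bound $\varepsilon^{-(2\theta-1)}$ on the work needed for accuracy $\varepsilon$ improves to $\varepsilon^{-(3\theta/2-1)^+}$, up to a dimension-dependent power of $\log(1/\varepsilon)$. At local minima of $C^{3,1}$ functions the exponent drops to $(3\theta/2-9/8)^+$, so that the work is polylogarithmic for $\theta\le 3/4$. It drops to $(4\theta/3-1)^+$ if the objective is also convex in some local coordinates. The first and last exponents, and the threshold $3/4$, are optimal among Armijo steepest descent methods whose steps do not cross higher values of the objective.

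**Key words:** Nonconvex optimization, steepest descent, Armijo condition, memorized steplength, Łojasiewicz exponent, speed of convergence.

## 1 Introduction

Linesearch methods converge to a single critical point for analytic objectives with bounded level sets, as shown by Absil *et al.* [1]. Noll and Rondepierre [17] extend this to $C^1$ functions with the Kurdyka-Łojasiewicz (KL) property, and ask how the memory of the steplength should be organized when second-order steps are not available. They show that for $C^{1,1}$ objectives, remembering the last *accepted* steplength preserves convergence. Here we show that remembering *rejected* steplengths changes the speed of convergence.

At a critical point $\bar x$ with Łojasiewicz exponent $\theta>\frac12$, the standard analysis guarantees $f(x^j)-f(\bar x)\le\varepsilon$ after $O(\varepsilon^{-b})$ steps, where $b=2\theta-1$, see [3, 8]. The functions $|x|^\alpha$ show that bounded steplengths cannot do better. Our method uses only negative gradient directions and the Armijo test. It needs neither the optimal value, nor $\theta$, nor any Lipschitz constant. Up to logarithmic factors it attains the following exponents.

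| Hypothesis near the limit $\bar x$ | $b$ | $b=0$ for |
|---|---|---|
| $f\in C^{2,1}$, any critical point | $(\frac32\theta-1)^+$ | $\theta\le\frac23$ |
| $f\in C^{3,1}$, local minimum | $(\frac32\theta-\frac98)^+$ | $\theta\le\frac34$ |
| $f\in C^{3,1}$, convex in some coordinates | $(\frac43\theta-1)^+$ | $\theta\le\frac34$ |

The first exponent is the one proved in [18] for Newton's method with cubic regularization. For every analytic objective with a bounded level set we obtain $f(x^j)-f(\bar x)=o(j^{-2})$.

The closest earlier work is by Davis *et al.* [6], see also [5] for the convex case. Near minima with fourth-order growth, and under a constant rank hypothesis, they alternate short steps with long Polyak steps and need $O(\log^2(1/\varepsilon))$ iterations. Their long steps use information on the optimal value and undergo no descent test. Our logarithmic factor is larger, but we need no constant rank hypothesis and cover all exponents and all types of critical points.

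Nesting short steps inside long ones is an idea from stiff integration [9]. Kelner *et al.* [11] use it for sums of non-interacting strongly convex functions with separated scales. For acceleration by long steps on general convex functions see [2].

Without the KL property, steepest descent with a standard linesearch may need almost $\varepsilon^{-2}$ steps to reach $\|\nabla f\|\le\varepsilon$, even in one variable and with Lipschitz gradient and Hessian [4]. He and Jiang [10] recently obtained $O(\varepsilon^{-7/4})$ with steplengths for which descent is tested over whole epochs, see also [13]. In fixed dimension our method attains, up to logarithms, the order $\varepsilon^{-3/2}$ of cubic regularization [16]. Unlike the bound in [10], all our bounds depend on the dimension, and we make no claim about practical efficiency.

Section 2 contains estimates for the quadratic model. Section 3 presents the algorithm and proves its convergence. The central estimate is in section 4, the rates follow in section 5, and section 6 gives the lower bounds.

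## 2 The Łojasiewicz exponent and the quadratic model

A $C^1$ function $f:\mathbb R^n\to\mathbb R$ has the KL property [12] at $\bar x$ if
$$\varphi'(f(x)-f(\bar x))\,\|\nabla f(x)\|\ge1$$
for all $x$ near $\bar x$ with $f(x)>f(\bar x)$. Here $\varphi$ is continuous and concave on some interval $[0,a)$, of class $C^1$ with $\varphi'>0$ on $(0,a)$, and $\varphi(0)=0$. We call $\theta\in[\frac12,1)$ a Łojasiewicz exponent at $\bar x$ if
$$|f(x)-f(\bar x)|^\theta\le C\|\nabla f(x)\|\qquad\text{for $x$ near $\bar x$}.\tag{1}$$
Analytic functions have such an exponent at every point [14].

We write $a^+=\max(a,0)$, and $C^{k,1}$ for functions with Lipschitz $k$-th derivative. The eigenvalues of $\nabla^2f(y)$ are $\lambda_1(y)\ge\dots\ge\lambda_n(y)$, and we put $\lambda_i(y)=0$ for $i>n$. The letters $c,C$ denote positive constants which may change from line to line.

The following definition allows the error of the quadratic model to be larger in directions of high curvature.

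**Definition 1.** Put $g=\nabla f(y)$, $H=\nabla^2f(y)$ and $q(h)=(h^\top Hh)^+$. We call $f$ *$(M,K,r)$-regular at $y$* if for all $\|h\|\le r$, all unit eigenvectors $e$ of $H$ with eigenvalue $\lambda>0$, and all $i$,
$$|f(y+h)-f(y)-g^\top h-\tfrac12h^\top Hh|\le\tfrac14q(h)+M\|h\|^3,\tag{2}$$
$$|e^\top(\nabla f(y+h)-g-Hh)|\le M\|h\|^2+K\lambda^{-1/2}\big(q(h)+\lambda\|h\|^2\big),\tag{3}$$
$$|\lambda_i^+(y+h)-\lambda_i^+(y)|\le M\|h\|+K\Big(\sqrt{q(h)}+\sqrt{\lambda_i^+(y)}\,\|h\|\Big).\tag{4}$$

Note that (2) implies
$$q(h)\le4\big(|f(y+h)-f(y)|+\|g\|\|h\|+M\|h\|^3\big).\tag{5}$$

If $\nabla^2f$ is $M$-Lipschitz on $B(y,r)$, then $f$ is $(M,0,r)$-regular at $y$, by Taylor's formula and Weyl's inequality. The next lemma shows that $M$ can be taken small where $f$ cannot decrease much. Controlling third derivatives by second derivatives in this way is familiar for nonnegative functions [7] and for convex functions [15].

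**Lemma 1.** *Let $f$ be of class $C^{3,1}$ on the closed ball $B(\bar x,2r_0)$. There exists $C$ with the following property. If $y\in B(\bar x,r_0)$, $0<\varrho\le r_0$, and*
$$f(y+h)\ge f(y)-\varrho^4-\|h\|^4\qquad\text{for all }\|h\|\le r_0,\tag{6}$$
*then $f$ is $(C\varrho,C,\varrho/2)$-regular at $y$.*

*Proof.* 1) Let $T$ be the third derivative at $y$, and put $P(w)=g^\top w+\frac16T[w,w,w]$. Taylor's formula and (6) at $\pm w$ give
$$|P(w)|\le\varrho^4+\tfrac12w^\top Hw+C\|w\|^4\qquad(\|w\|\le r_0).$$
Since $P(2w)-2P(w)=T[w,w,w]$, we obtain
$$|T[w,w,w]|\le3\varrho^4+3w^\top Hw+C_1\|w\|^4\tag{7}$$
for $\|w\|\le r_0/2$. As $T$ and $H$ are bounded uniformly in $y$, enlarging $C_1$ makes (7) valid for all $w\in\mathbb R^n$.

2) For $0<\|h\|\le\varrho/2$ apply (7) to $w=\varrho h/\|h\|$. This gives
$$|T[h,h,h]|\le\tfrac32q(h)+(3+C_1)\varrho\|h\|^3.$$
The remainder of the cubic Taylor expansion is at most $C\|h\|^4\le C\varrho\|h\|^3$, so (2) follows.

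3) Using (7) with $\|w\|=\varrho$ we find $H\succeq-(1+C_1/3)\varrho^2I$. Hence for $\nu\ge\nu_0:=(2+C_1)\varrho^2$ the matrix $Q=H+\nu I$ satisfies $Q\succeq\frac\nu2I$. Write $\|w\|_Q^2=w^\top Qw$. If $\|w\|_Q=\nu$, then $\|w\|^2\le2\nu$, and the right hand side of (7) is at most $(6+4C_1)\nu^2$. By homogeneity and polarization,
$$|T[u,v,w]|\le C_2\,\nu^{-1}\|u\|_Q\|v\|_Q\|w\|_Q,\tag{8}$$
with $C_2$ independent of $\nu$.

To prove (3) choose $\nu=\max(\lambda,\nu_0)$. Then $\|e\|_Q^2\le2\nu$, and (8) gives
$$|T[h,h,e]|\le C\nu^{-1/2}\big(q(h)+\nu\|h\|^2\big)\le C\lambda^{-1/2}\big(q(h)+\lambda\|h\|^2\big)+C\varrho\|h\|^2.$$
The Taylor remainder of the gradient is at most $C\|h\|^3\le C\varrho\|h\|^2$, which proves (3).

4) To prove (4) for $i\le n$, choose $\nu=\max(\lambda_i(y),\nu_0)$ and put $\beta=C_2\|h\|_Q/\nu$. By (8),
$$(1-\beta)Q\preceq H+T[h]+\nu I\preceq(1+\beta)Q.$$
Therefore the positive parts of the $i$-th eigenvalues of $H+T[h]$ and $H$ differ by at most $\beta(\lambda_i(y)+\nu)$. (For $\beta>1$ the lower estimate is trivial, because this quantity then exceeds $\lambda_i^+(y)$.) Now
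$$\beta(\lambda_i(y)+\nu)\le2C_2\|h\|_Q\le C\Big(\sqrt{q(h)}+\sqrt{\lambda_i^+(y)}\,\|h\|+\varrho\|h\|\Big).$$
Since $\|\nabla^2f(y+h)-H-T[h]\|\le C\|h\|^2\le C\varrho\|h\|$, Weyl's inequality gives (4). ∎

## 3 Memorizing rejected steplengths

Fix $0<\gamma<1$. A steplength $t>0$ *passes the test* at $x$ if
$$f(x-t\nabla f(x))\le f(x)-\gamma t\|\nabla f(x)\|^2.\tag{9}$$
To *take the step* $t$ at the current iterate $x^j$ means to put $t_j=t$ and $x^{j+1}=x^j-t_j\nabla f(x^j)$, and to increment $j$.

---

**Algorithm 1** Steepest descent with memory of rejected steplengths.

**Parameters:** $0<\gamma<1$, memory depth $d\ge1$ (by default $d=n+1$).

1: **Initialize.** Choose $x^1$ and put $j=1$. Stop whenever an iterate with zero gradient occurs.

2: **Number of repetitions.** Put $\Gamma=\min_{i\le j}\|\nabla f(x^i)\|$ and $m=\lceil\log^2(2+1/\Gamma)\rceil$.

3: **Cycle.** Call $\mathrm{Attempt}(2^m,d)$, then go to step 2.

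**Procedure** $\mathrm{Attempt}(t,k)$

A: **First trial.** If $t$ passes the test, take the step $t$ and return.

B: **Shorter steps.** If $k\ge1$, then for $s=t/2,t/4,\dots,2^{-m}$, in this order, call $\mathrm{Attempt}(s,k-1)$ $m$ times.

C: **Return to the memorized steplength.** At the current iterate take the first of the steps $t,t/2,t/4,\dots$ which passes the test, and return.

---

The backtracking in C is finite, because the gradient is nonzero. Each call takes exactly one step of its own, in A or in C, and all steps taken during $\mathrm{Attempt}(t,k)$ have steplength at most $t$. A call makes at most $2m^2$ direct calls, so a cycle consists of at most
$$N=(3m^2)^d$$
steps. By (9), every step satisfies the strong descent condition of [1]:
$$f(x^j)-f(x^{j+1})\ge\gamma t_j\|\nabla f(x^j)\|^2=\gamma\|\nabla f(x^j)\|\,\|x^{j+1}-x^j\|.\tag{10}$$

We first check that the new memory preserves the convergence guarantee of [17].

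**Theorem 1.** *Suppose $f$ is of class $C^1$ and has the KL property, and that $\Omega=\{x:f(x)\le f(x^1)\}$ is bounded. Then algorithm 1 either stops at a critical point, or its iterates converge to a critical point $\bar x$.*

*Proof.* 1) Let the sequence be infinite, and suppose the gradient norms are bounded away from $0$. Then $m$ stays below some $\bar m$. By uniform continuity of $\nabla f$ near $\Omega$ there exists $t_0>0$ such that all $t\le t_0$ pass the test at every iterate. Hence $t_j\ge\min(2^{-\bar m},t_0/2)$, and (10) gives $f(x^j)\to-\infty$, which is impossible. So there is a critical accumulation point $\bar x$, and $\omega_j=f(x^j)-f(\bar x)$ decreases strictly to $0$.

2) We conclude as in [1, 17]. As long as $x^j$ lies in a ball around $\bar x$ where the KL inequality holds, (10) and concavity of $\varphi$ give
$$\gamma\|x^{j+1}-x^j\|\le\varphi(\omega_j)-\varphi(\omega_{j+1}).$$
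Choose $j$ such that $\|x^j-\bar x\|+\varphi(\omega_j)/\gamma$ is less than the radius of that ball. By summation all later iterates remain in the ball, and the sequence has finite length. Hence $x^j\to\bar x$. ∎

## 4 Progress during one cycle

The iterates of a cycle are understood to include its first and its last point. Let $G$ be the smallest gradient norm among them. We call the cycle *ordinary* if $G\ge\Gamma/2$. Any other cycle at least halves $\Gamma$.

We use the following hypothesis on the spectrum, where $L\ge2$ and $0\le p\le n$:
$$\|\nabla^2f(y)\|\le L,\qquad\lambda_i(y)\ge1/L\ \text{ for }1\le i\le p,\qquad\lambda_{p+d}(y)\le0.\tag{11}$$
For $d=n+1$ and $p=0$ this is merely a bound on the Hessian. Put
$$\kappa=\frac{1-\gamma}2,\qquad\eta=\frac{\kappa}{30\sqrt n}.$$

**Proposition 1.** *There exists $\Gamma_0>0$, depending only on $n,\gamma,L$, with the following property. Consider an ordinary cycle with $\Gamma\le\Gamma_0$. Suppose that at each of its iterates $f$ is $(M,K,r)$-regular and (11) holds, with the same $p$. Then the cycle decreases $f$ by at least $\frac12\gamma G\Delta$ for every $\Delta>0$ satisfying*
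$$\Delta\le\min(1,r/2),\qquad NM\Delta^2\le\eta G,\qquad N^2K^2\Delta^3\le\eta^2G.\tag{12}$$

*Proof.* 1) Reducing $\Delta$ by a factor less than $2$, we may assume that $A=\Delta/G$ is an integer power of $2$. It then suffices to prove a decrease of $\gamma G\Delta$. Suppose the decrease is smaller. By (10), summing over the cycle,
$$\sum t_j\|\nabla f(x^j)\|^2<G\Delta,\qquad\sum\|x^{j+1}-x^j\|<\Delta.\tag{13}$$

Put $\delta=\exp(-\kappa m/(2L^2))$. We have $A\le2/\Gamma$ and $m\ge\log^2(2+1/\Gamma)$, so we can fix $\Gamma_0$ such that
$$2^m\ge\max(A,2L/\kappa),\qquad\delta\le\tfrac12,\qquad\delta(LA)^{3/2}\le\eta.\tag{14}$$

2) We show that the relevant eigenvalues change little during the cycle. Put $\Lambda_0=L$, and for $1\le k\le d$ let $\Lambda_k$ be the maximum of $\lambda_{p+k}^+$ over the iterates of the cycle. Then $\Lambda_0\ge\Lambda_1\ge\dots\ge\Lambda_d=0$.

For a single step $h=x^{j+1}-x^j$, inequality (5) at $x^j$, together with (12) and (13), gives $q(h)\le12G\Delta$. Adding (4) over the steps, we obtain for every iterate $y$ and $k\ge1$
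$$\Lambda_k\le\lambda_{p+k}^+(y)+M\Delta+4NK\sqrt{G\Delta}+K\sqrt{\Lambda_k}\,\Delta.$$
By (12) we have $M\Delta\le\eta/A$ and $NK\sqrt{G\Delta}\le\eta/A$. The last term is at most $\frac12\Lambda_k+\frac12K^2\Delta^2\le\frac12\Lambda_k+\frac12\eta/A$. Since $11\eta\le\kappa$, it follows that
$$\Lambda_k\le2\lambda_{p+k}^+(y)+\kappa/A.\tag{15}$$

3) We prove the following claim by induction on $k$.

*If $\mathrm{Attempt}(t,k)$ is called during the cycle with $t\Lambda_k\le\kappa$, then its own step has steplength at least $\tau=\min(t,A)$.*

This is clear if the step is taken in A. Otherwise let $y$ be the iterate at which C is executed, and put $g=\nabla f(y)$, $H=\nabla^2f(y)$. We will show that $g$ is almost orthogonal to every eigenvector with a large eigenvalue. So let $e$ be a unit eigenvector of $H$ with eigenvalue $\lambda=\lambda_i(y)>\kappa/\tau$.

3.1) We first find $m$ steps at the scale $1/\lambda$. Put $k'=(i-p)^+$. By (11) we have $k'<d$, and $\lambda\le\Lambda_{k'}$. Thus $\tau\Lambda_{k'}>\kappa\ge\tau\Lambda_k$, which implies $k'<k$. In particular no such eigenvalue exists if $k=0$.

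Moreover $\Lambda_{k'}\le L^2\lambda$. For $k'=0$ this follows from (11). For $k'\ge1$ it follows from (15), which gives $\Lambda_{k'}\le3\lambda$.

Let $s$ be the power of $2$ with $\kappa/2<s\Lambda_{k'}\le\kappa$. Then $s<\tau$, and $s>\kappa/(2L)\ge2^{-m}$. So B calls $\mathrm{Attempt}(s,k-1)$ $m$ times. As $s\Lambda_{k-1}\le\kappa$, the induction hypothesis shows that each of these calls ends with a step of steplength exactly $s$.

Let $Z$ be the part of the sequence which runs from the start $z_0$ of the first of these calls to $y$. All steps in $Z$ have $t_j\le s$, hence $t_j\lambda\le1$. At least $m$ of them have $t_j\lambda\ge\kappa/(2L^2)$.

3.2) Next we bound the model error along $Z$. Let $z\in Z$ and $h=z-y$. Then $\|h\|<\Delta$, and by the Cauchy-Schwarz inequality and (13),
$$\lambda\|h\|^2\le\lambda\Big(\sum_Zt_j\Big)\Big(\sum_Zt_j\|\nabla f(x^j)\|^2\Big)\le NG\Delta.$$
Since $G\le\|g\|$, inequality (5) at $y$ gives $q(h)\le12\|g\|\Delta$. Put $E(z)=e^\top(\nabla f(z)-g-Hh)$. By (3) and (12),
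$$\sqrt{\lambda A}\,|E(z)|\le\sqrt A\Big(M\Delta\sqrt{NG\Delta}+13KN\Delta\|g\|\Big)\le14\eta\|g\|.\tag{16}$$

3.3) Consider the affine function $u(z)=e^\top g+\lambda e^\top(z-y)$. Since $e^\top\nabla f(z)=u(z)+E(z)$, each step in $Z$ satisfies
$$u(x^{j+1})=(1-t_j\lambda)\,u(x^j)-t_j\lambda\,E(x^j).$$
By 3.1) the right hand side is a convex combination of $u(x^j)$ and $-E(x^j)$, and $\prod_Z(1-t_j\lambda)\le\delta$. Hence
$$|u(y)|\le\delta|u(z_0)|+\max_Z|E|.$$
Now $u(y)=e^\top g$ and $|u(z_0)|\le|e^\top g|+L\Delta$. Using (14) and (16) we get
$$\sqrt{\lambda A}\,|e^\top g|\le2\delta(LA)^{3/2}G+28\eta\|g\|\le30\eta\|g\|.$$
Expand $g$ in an orthonormal eigenbasis of $H$, and use this estimate for the eigenvalues above $\kappa/\tau$. This yields
$$g^\top Hg\le\frac\kappa\tau\|g\|^2+\frac{900n\eta^2}A\|g\|^2\le\frac{2\kappa}\tau\|g\|^2.\tag{17}$$

3.4) Let $0<\sigma\le\tau$ with $\sigma\|g\|\le2\Delta$. Then $M\sigma^2\|g\|\le2MA\Delta\le2\eta$. By (2) and (17),
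$$f(y-\sigma g)-f(y)\le-\sigma\|g\|^2\big(1-\tfrac32\kappa-2\eta\big)\le-\gamma\sigma\|g\|^2.$$
So every such $\sigma$ passes the test.

Suppose the backtracking in C ends with a steplength $\sigma^*<\tau$. Both numbers are powers of $2$, so $2\sigma^*\le\tau$, and $2\sigma^*$ was rejected. This forces $\sigma^*\|g\|>\Delta$, contrary to (13). The claim is proved.

4) Since $\Lambda_d=0$, the claim applies to the call $\mathrm{Attempt}(2^m,d)$ which defines the cycle. Its own step therefore has steplength at least $A$, and covers a distance of at least $AG=\Delta$. This contradicts (13). ∎

Note that the argument requires no gap between the small eigenvalues, and no control of the gradient components belonging to negative eigenvalues. A first consequence does not involve the KL property.

**Theorem 2.** *Let $f$ be bounded below, with $L$-Lipschitz gradient and $M$-Lipschitz Hessian on $\mathbb R^n$. Let $d=n+1$ and $0<\varepsilon\le\frac12$. Then algorithm 1 finds an iterate with $\|\nabla f(x^j)\|\le\varepsilon$ after at most*
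$$C\,\big(1+f(x^1)-\inf f\big)\,\varepsilon^{-3/2}\log^{6d+2}(1/\varepsilon)$$
*evaluations of $f$ and $\nabla f$, where $C$ depends only on $n,\gamma,L,M$.*

*Proof.* We may assume $L\ge2$. Consider the cycles which start with $\Gamma>\varepsilon$. They have $m\le C\log^2(1/\varepsilon)$ and $N\le C\log^{4d}(1/\varepsilon)$. All $t\le2(1-\gamma)/L$ pass the test, so a cycle needs at most $CmN$ evaluations.

A cycle with $\Gamma>\Gamma_0$ has bounded $m$, so its first step decreases $f$ by at least a positive constant. Among the completed cycles with $\Gamma\le\Gamma_0$, at most $C\log(1/\varepsilon)$ are not ordinary. To the others we apply Proposition 1 with $K=0$, $p=0$ and $\Delta=c\sqrt{\varepsilon/N}$. Each of them decreases $f$ by at least $c\varepsilon^{3/2}/\sqrt N$. Multiplying the number of cycles by their cost gives the result. ∎

## 5 Speed of convergence under the Łojasiewicz inequality

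Besides general critical points and local minima, we consider points $\bar x$ near which
$$f(y)\ge f(x)-C\|\nabla f(x)\|\,\|y-x\|\qquad\text{for all }x,y.\tag{18}$$
This holds if $f=F\circ\Phi$ near $\bar x$, where $F$ is convex and $C^1$, and $\Phi$ is a $C^1$ diffeomorphism or submersion. Indeed, $\Phi$ is then locally Lipschitz and $\|\nabla F(\Phi(x))\|\le C\|\nabla f(x)\|$.

We can now state the main result.

**Theorem 3.** *Under the hypotheses of Theorem 1, suppose the sequence $x^j$ is infinite, with limit $\bar x$, and let $\theta$ be a Łojasiewicz exponent at $\bar x$. Assume one of the following, and define $b$ accordingly.*

*(i) $f$ is $C^{2,1}$ near $\bar x$, and $b=(\frac32\theta-1)^+$.*

*(ii) $f$ is $C^{3,1}$ near $\bar x$, the point $\bar x$ is a local minimum, and $b=(\frac32\theta-\frac98)^+$.*

*(iii) $f$ is $C^{3,1}$ and satisfies (18) near $\bar x$, and $b=(\frac43\theta-1)^+$.*

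*Suppose $d>\dim\ker\nabla^2f(\bar x)$, which is always true for $d=n+1$. Then there exists $C$, depending on $f,x^1,\gamma,d$, such that for $0<\varepsilon\le\frac12$ algorithm 1 reaches $f(x^j)-f(\bar x)\le\varepsilon$ after at most*
$$C\,\varepsilon^{-b}\log^{8d+3}(1/\varepsilon)$$
*evaluations of $f$ and $\nabla f$.*

*Proof.* 1) Inequality (1) remains true near $\bar x$ when $\theta$ is increased. We may therefore assume $\theta\ge\frac23$ in case (i), and $\theta\ge\frac34$ in the other cases.

Fix a ball $B(\bar x,2r_0)$ on which (1) and the hypotheses of the relevant case hold. Let $p$ be the number of positive eigenvalues of $\nabla^2f(\bar x)$. By the assumption on $d$, either $p+d>n$ or $\lambda_{p+d}(\bar x)<0$. So after shrinking $r_0$, (11) holds on this ball for some $L$.

We discard finitely many cycles. Then all iterates lie in $B(\bar x,r_0)$, we have $\Gamma\le\Gamma_0$, and the gradients and the values $f(x^j)-f(\bar x)$ are as small as needed below.

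2) Let $\omega$ be the value of $f-f(\bar x)$ at the start of an ordinary cycle. We claim that the cycle decreases $f$ by at least
$$c\,\omega^{1+b}/N.\tag{19}$$
This is clear if the decrease is at least $\omega/2$. Otherwise (1) gives $G\ge c\omega^\theta$, and we treat the three cases in turn.

2.1) In case (i), $f$ is $(M,0,r_0)$-regular at all iterates, with a fixed $M$. So $\Delta=c\,\omega^{\theta/2}/N$ satisfies (12) for small $c$. Proposition 1 gives a decrease of at least $c\,\omega^{3\theta/2}/N$.

2.2) In case (ii), every iterate $y$ of the cycle satisfies $f(y+h)\ge f(\bar x)\ge f(y)-\omega$ for $\|h\|\le r_0$. By Lemma 1, $f$ is $(C\omega^{1/4},C,\frac12\omega^{1/4})$-regular at $y$. Put $\Delta=c\,\omega^{\theta/2-1/8}/N$. Since $\theta\ge\frac34$, we have
$$\omega^{\theta/2-1/8}\le\omega^{1/4},\qquad\omega^{1/4}\,\omega^{2(\theta/2-1/8)}=\omega^\theta,\qquad\omega^{3(\theta/2-1/8)}\le\omega^\theta.$$
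So (12) holds for small $c$, and the decrease is at least $c\,\omega^{3\theta/2-1/8}/N$.

2.3) In case (iii) we may assume that the decrease is at most $G^{4/3}$, as otherwise (19) holds. Let $z$ be an iterate of the cycle with $\|\nabla f(z)\|=G$. By (10), every iterate $y$ of the cycle has $\|y-z\|\le G^{1/3}/\gamma$. For $\|h\|\le r_0$, (18) and Young's inequality give
$$f(y+h)\ge f(z)-CG\big(\|h\|+G^{1/3}/\gamma\big)\ge f(y)-CG^{4/3}-\|h\|^4.$$
So Lemma 1 applies with $\varrho=CG^{1/3}$, and $\Delta=cG^{1/3}/N$ satisfies (12). The decrease is at least $cG^{4/3}/N\ge c\,\omega^{4\theta/3}/N$. This proves (19).

3) Consider the cycles which start with $\omega>\varepsilon$. By (1), and because the finitely many discarded iterates have nonzero gradients, they have $\Gamma\ge c\varepsilon^\theta$. Hence $m\le C\log^2(1/\varepsilon)$ and $N\le\bar N:=C\log^{4d}(1/\varepsilon)$, and at most $C\log(1/\varepsilon)$ of these cycles are not ordinary.

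By (19), at most $1+C\bar N\xi^{-b}$ ordinary cycles start with $\omega\in(\xi,2\xi]$. Summing over $\xi=\varepsilon,2\varepsilon,4\varepsilon,\dots$ we find at most $C\bar N\varepsilon^{-b}\log(1/\varepsilon)$ cycles in total.

Finally, $\nabla f$ is Lipschitz near $\bar x$, so all steplengths below a fixed constant pass the test. A cycle therefore costs at most $Cm\bar N$ evaluations, and the bound follows. ∎

In terms of the iteration counter, Theorem 3 says that for large $j$
$$f(x^j)-f(\bar x)\le j^{-1/b+o(1)}\quad\text{if }b>0,\qquad f(x^j)-f(\bar x)\le\exp\big(-cj^{1/(8d+3)}\big)\quad\text{if }b=0.$$
Rates for the iterates follow from part 2) of the proof of Theorem 1, which gives $\|x^j-\bar x\|\le C(f(x^j)-f(\bar x))^{1-\theta}$.

**Corollary 1.** *Let $f$ be real analytic, $\Omega$ bounded, and $d=n+1$. Unless algorithm 1 stops at a critical point, it converges to a critical point $\bar x$, and $f(x^j)-f(\bar x)=o(j^{-2})$. If $\bar x$ is a local minimum, the error is $o(j^{-8/3})$. If in addition $\dim\ker\nabla^2f(\bar x)\le1$, it is $o(j^{-3})$.*

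*Proof.* Since $\theta<1$, the three values of $b$ in Theorem 3 are less than $\frac12$, $\frac38$ and $\frac13$. It remains to check (18) in the last case. By the splitting lemma, in suitable analytic coordinates $f-f(\bar x)$ is a sum of squares of coordinates, plus possibly an even power of one further coordinate. This is a convex function. ∎

*Remark 1.* The proofs use only two properties of the test. Accepted steps satisfy (9), and $t$ is accepted if (9) holds for all steplengths in $(0,t]$. So all results remain true for the idealized method which accepts $t$ only in the latter case.

## 6 Lower bounds

We say that a step *does not climb* if $f\le f(x^j)$ on the segment $[x^j,x^{j+1}]$. The method of Remark 1 has this property. The next result applies to any choice of such steps, even one made with full knowledge of $f$.

**Theorem 4.** *Fix $0<\gamma<1$. Consider case (i) of Theorem 3 with $\frac23<\theta<1$, or case (iii) with $\frac34<\theta<1$, and the corresponding $b$. There exist a coercive $C^1$ function $f$ on $\mathbb R^2$ and a nonempty open set $V$ with the following properties.*

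*(a) The origin is the unique minimizer, $f(0)=0$, and (1) and the hypotheses of the chosen case hold at $\bar x=0$. In case (iii), $f$ is a polynomial if $1/(1-\theta)$ is an even integer.*

*(b) Every sequence of steepest descent steps which starts in $V$, satisfies (9) and does not climb has $f(x^j)\ge cj^{-1/b}$ for some $c>0$ and all $j$.*

*Proof.* 1) Put $\alpha=1/(1-\theta)$. We use functions of the form
$$f(u,v)=|u|^\alpha+|w(u,v)|^a.$$

In case (iii) we have $\alpha>4$, and we take $a=2$ and $w=v-u^2$. Then $f$ is of class $C^4$, and it is convex in the coordinates $(u,w)$.

In case (i) we have $\alpha>3$, and we take $a=3$. Put $\beta=(\alpha-1)/2>1$ and
$$\rho(u)=B|u|^\beta,\qquad\phi(u)=\frac{|u|^{1-\beta}}{B(\beta-1)},$$
where $B$ is a large constant chosen below. Note that $|\phi'|=1/\rho$. Let $\chi:\mathbb R\to[0,1]$ be smooth and compactly supported, with $\chi=1$ on $[-1,1]$ and $|\chi'|\le\frac12$. Define $w(0,v)=v$ and
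$$w(u,v)=v-\rho(u)\sin\phi(u)\;\chi\big(v/\rho(u)\big)\qquad(u\ne0).$$
This function is smooth away from the origin. Near the origin we have $\rho(u)\le|u|$, so that $\|D^kw\|\le C\rho^{1-k}$ for $k=1,2,3$. Moreover $|w|\le C\rho$ on the support of the cutoff, and $w=v$ elsewhere. It follows that the Hessian of $|w|^3$ is $O(|w|)$, and that it is locally Lipschitz with a uniform constant in a punctured neighborhood of $0$. Hence $f$ is $C^{2,1}$ near $0$.

In both cases $f$ is coercive and vanishes only at $0$. Near the origin we have $\partial_vw\ge\frac12$ and $|\partial_uw|\le2$. Therefore
$$|w|^{a-1}\le\|\nabla f\|,\qquad\alpha|u|^{\alpha-1}\le5\|\nabla f\|.\tag{20}$$
As $\alpha\theta=\alpha-1$ and $a\theta\ge a-1$, this implies (1), and (a) is proved.

2) Put $U=|u|^\alpha$, $W=|w|^a$ and $\Psi=U-W=2U-f$. Let $V=\{\Psi>0,\ f<\varepsilon_0\}$, where $\varepsilon_0$ is small and chosen after $B$. Consider one step from $(u,v)$ to $(u',v')$, mark the values at the new point by primes, and put $g=|u|^{\alpha-1}$. By convexity,
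$$U-U'\le\alpha g\,|u'-u|.\tag{21}$$
If $\gamma\|\nabla f(u,v)\|\ge2\alpha g$, then (10) and (21) give $2(U-U')\le f-f'$, that is, $\Psi'\ge\Psi$.

3) Now suppose $\gamma\|\nabla f(u,v)\|<2\alpha g$. Then $u\neq0$, and (20) gives $W\le C_0g^{a/(a-1)}$, with $C_0$ independent of $B$. Put $\Delta=Bg^{1/3}$ in case (iii), and $\Delta=20\rho(u)=20Bg^{1/2}$ in case (i). We claim that $|u'-u|<\Delta$.

Otherwise consider the initial part of the segment, along which the abscissa moves by $\Delta$. Since the step does not climb, on this part
$$|w|^a\le C_0g^{a/(a-1)}+\alpha g\Delta.\tag{22}$$

In case (iii), $w$ is a quadratic function of the abscissa along the segment, with leading coefficient $-1$. So $|w|\ge\Delta^2/8$ somewhere. Then (22) gives $B^4/64\le C_0+\alpha B$, which is false for large $B$.

In case (i), $\rho$ stays within a factor $2$ of $\rho(u)$ on this part if $\varepsilon_0$ is small, so $\phi$ changes by more than $3\pi$. We thus pass three consecutive points where $\sin\phi=\pm1$, with alternating signs. The ordinate is affine along the segment and cannot alternate in sign in this way. So at one of the three points it differs from $\rho\sin\phi$ by at least $\rho$. Since $w$ vanishes on the curve $v=\rho\sin\phi$ and $\partial_vw\ge\frac12$, we have $|w|\ge\rho(u)/4$ at that point. Then (22) gives $B^3/64\le C_0+20\alpha B$, again false for large $B$. This proves the claim.

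4) In the situation of 3), (21) now gives $\Psi-\Psi'\le2\alpha g\Delta=CU^{1+b}$. Also $W\le C_0U^{1+b}\le U/2$, so that $U\le2\Psi$. Together with 2), this shows that every step from a point with $\Psi>0$ satisfies
$$\Psi'\ge\Psi-C\Psi^{1+b}.$$
Since $\Psi\le f<\varepsilon_0$, the quantity $\Psi$ stays positive, and $\Psi^{-b}$ increases by at most a constant per step. Hence $f(x^j)\ge\Psi(x^j)\ge cj^{-1/b}$. ∎

*Remark 2.* By Remark 1 and Theorem 4, the exponents in cases (i) and (iii) are optimal for Armijo steepest descent methods which do not climb. The examples for case (iii) also belong to case (ii). So for these methods $\theta=\frac34$ is exactly the threshold for polylogarithmic work at local minima of $C^{3,1}$ functions.

Two questions remain open. For $\theta>\frac34$ the best exponent in case (ii) lies between $\frac13(4\theta-3)$ and $\frac38(4\theta-3)$, and we have not determined it. Also, Theorem 4 says nothing about steps which jump over higher values of $f$.
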